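# A Multiplicity Theorem and the Gain of Network Coding for Peer-to-Peer File Sharing with Known Churn and Arbitrary Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact analyses of Peer-to-Peer (P2P) file sharing mostly concern a fixed set of peers that start with no data or with specially arranged data. We study a fully connected, upload-constrained system with an infinitely divisible file. Each peer stays for one session, brings arbitrary initial data and may have its own deadline. Sessions, bandwidths and deadlines are arbitrary but known in advance. We give an explicit multiplicity condition that is necessary for meeting all deadlines, even with network coding. The same condition is sufficient without coding once the bandwidths are multiplied by $15H$, where $H$ is a simple sum determined by the family of possible initial data sets. For every family that allows empty peers, the worst-case gain of coding lies between $H$ and $15H$. In particular, when peers arrive empty or complete, it lies between $4/3$ and $15$, with no restriction on the number of peers or service classes. We also compute, in polynomial time, an uncoded schedule that needs at most twice the bandwidth of the best uncoded schedule.

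## 1 Introduction

Peers in a P2P file sharing system come and go, hold different parts of the file, and are promised different levels of service. Two basic questions are which promises the available bandwidth can keep, and whether network coding is needed to keep them.

For a fixed set of initially empty peers, the first question has been studied in depth. Mundinger et al. [2] find the minimum last finish time under equal service. Kumar and Ross [3] treat two service classes. Mehyar et al. [4] prove the *Multiplicity Theorem*, which counts the peers that can finish in the bottleneck time. Ezovski et al. [5] study the average finish time. Wu et al. [6] describe the finish times achievable with coding by linear inequalities, given the finishing order. Zhang et al. [1] bring initial data into the equal service and differentiated service models. They require each piece held by the peers to be common to all of them or unique to one, with the unique amounts proportional to bandwidth (the *UCP condition*).

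The evidence on the second question is mixed. Gkantsidis and Rodriguez [8] report benefits of coding in simulations with arrivals and departures, and Niu and Li [9] analyze its resilience in stochastic models. Chiu et al. [10] prove that coding does not raise the throughput of a static upload-constrained system. Karagöz et al. [11] prove the same for multi-resolution streaming. Chang et al. [7] give a dynamic scenario in which coding outperforms routing. General multicast theory does not settle the matter, since the gain in directed networks can be polynomial in the network size [12][13]. The recent logarithmic bound of Emdin et al. [14] concerns broadcast in a fixed undirected graph.

This paper starts from the problem of [1], drops the UCP condition, and allows churn and any number of service classes. To our knowledge, no constant bound on the coding gain under arbitrary churn was known, even for empty peers. We assume one session per peer and full knowledge of the future, and obtain three results:

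- An explicit multiplicity condition determines the required bandwidth up to a factor of $15H$, with or without coding (Theorem 2).
- For every family of initial data sets that allows empty peers, the worst-case coding gain is between $H$ and $15H$ (Theorem 3). Since $H=1$ for empty peers, churn alone gives coding only a bounded advantage.
- The bandwidth required without coding can be approximated within a factor of 2 in polynomial time, for all initial data (Theorem 4).

Several ideas are borrowed. Our relay plans are suggested by the unique forwarding data of [1]. The passage from prices to schedules is the usual duality for tree packing [12][16]. The central coloring argument is modeled on the semi-online coloring of Asinowski et al. [15], with matroid rank in place of the number of points. The lower bound combines coding for receivers with side information [17] and the repetition count familiar from harmonic broadcasting [18].

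Section 2 fixes the model and recalls known results. Section 3 develops the theorems, Section 4 evaluates $H$ in examples, and Section 5 concludes. Two proofs are given in the appendix.

## 2 Preliminary

### 2.1 Assumptions and Metrics

We make the following assumptions. All numerical data are rational.

- The file has size $F$ and consists of a finite set $X$ of *segments*. Segment $x$ has size $F_x>0$ and can be divided arbitrarily finely. Node $i$ starts with the segments in $A_i\subseteq X$. The source starts with all of $X$.
- Time is divided into epochs $1,\dots,E$. Node $i$ is online during one interval of epochs, its *session*, which begins with epoch $\alpha_i$. The source is always online.
- Any online node can send to any other, and only uploads are limited. In epoch $e$ of its session, node $i$ has a *budget* $b_{i,e}\ge0$, its bandwidth times the epoch length. As usual for infinitesimal pieces, data can be forwarded in the epoch in which they arrive.
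- Some peers are *requesters*. Requester $k$ needs the whole file by the end of a given epoch of its session. Its *window* $W_k$ is the interval from $\alpha_k$ to that deadline. Other peers only help. We assume that some requester lacks some segment.
- All of this information is known to the scheduler.

Service classes are expressed by deadlines. A requester may leave at its deadline or stay and continue to upload.

A *coded schedule* is a finite list of messages, ordered consistently with the epochs. Each message has a sender, one receiver, an epoch and a length, all fixed in advance. Its content is any function of the sender's initial data and of the messages the sender has already received. Every requester must recover the file exactly by its deadline. The number of bits per unit of data may be chosen freely. In a *routing schedule*, every message is a fixed part of the file that its sender holds.

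We use two metrics.

- *Load*: the least $s$ such that every node $i$ uploads at most $s\,b_{i,e}$ in every epoch $e$. The infima over coded and routing schedules are $s_C$ and $s_R$.
- *Coding gain*: the ratio $s_R/s_C$, when $s_C<\infty$.

If all peers are always online and bandwidths are constant, multiplying the bandwidths by $s$ is equivalent to multiplying all deadlines by $s$.

### 2.2 Fundamental Results in Previous Work

Consider a source of bandwidth $C_0$ and $N$ empty, permanently online peers of total bandwidth $U$. The minimum last finish time is [2][3]

$$T=\frac{F}{\min\{C_0,\ (C_0+U)/N\}}.\tag{1}$$

If peer $i$ has bandwidth $c_i$, the Multiplicity Theorem [4] says that the first $M\ge2$ peers can finish by time $F/C_0$ exactly when

$$C_0\le \frac{1}{M-1}\sum_{i\le M}c_i+\frac1M\sum_{i>M}c_i.\tag{2}$$

Besides the minimax theorem for finite games, we use two standard facts.

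*Linkings.* In a directed graph with designated initial vertices, call a vertex set *independent* if it is the set of endpoints of vertex-disjoint paths from initial vertices. These sets form a matroid [20]. Its rank function $r$ is therefore subadditive, and every independent subset of a set $Q$ extends to one of size $r(Q)$ within $Q$. By Menger's theorem, some set of $r(Q)$ vertices meets every path from an initial vertex to $Q$.

*Linear programs.* A linear program with polynomially many constraints and coefficients of polynomial bit length can be solved in polynomial time if the constraints of its dual can be separated in polynomial time [21].

## 3 Equal service and differentiated service models under churn

### 3.1 Data Distribution

Fix a family $\mathcal A$ of subsets of $X$ that contains $\varnothing$ and the initial data set of every peer. Many peers may have the same set. Write $y\preceq x$ if every member of $\mathcal A$ that contains $y$ also contains $x$. Thus a peer that lacks $x$ lacks every $y\preceq x$. Define

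$$D_x=\sum_{y\preceq x}F_y,\qquad H=H(\mathcal A)=\sum_{x\in X}\frac{F_x}{D_x}.\tag{3}$$

We call $H$ the *diversity* of the initial data. Since $F_x\le D_x\le F$, we have $1\le H\le|X|$. Two cases are of particular interest.

1) If every peer arrives empty or complete, take $\mathcal A=\{\varnothing,X\}$. Then $H=1$.

2) Suppose the members of $\mathcal A$ together cover a fraction $\varphi<1$ of the file. This is the initial data ratio of [1]. Every uncovered segment $y$ satisfies $y\preceq x$ for all $x$. Hence $D_x\ge(1-\varphi)F$, and

$$H\le\frac1{1-\varphi}.\tag{4}$$

### 3.2 Equal Service

We first treat all requesters inside a time interval as a single class. Let $K_x$ be the set of requesters that lack $x$. For an interval $J$ of epochs, let $n_x(J)$ count those $k\in K_x$ with $W_k\subseteq J$.

For a set of epochs, let $B(\cdot)$ be the total budget of all nodes in those epochs. For an interval $I$, let $G_x(I)$ be the total budget in $I$ of the nodes that initially hold $x$ or that arrived before $I$. Throughout, $\mathcal I$ denotes a possibly empty family of disjoint intervals of epochs. We write $G_x(\mathcal I)=\sum_{I\in\mathcal I}G_x(I)$, and $J\setminus\mathcal I$ for the epochs of $J$ outside all intervals of $\mathcal I$.

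Take a coded schedule of load $s$, and fix $x$, $J$ and $\mathcal I$. Fix the contents of all segments except those $y\preceq x$. The initial data of every node that lacks $x$ are now constant.

Let $Z$ consist of the messages sent in each $I\in\mathcal I$ by the nodes counted in $G_x(I)$. Any other node that sends in $I$ has constant initial data and has received nothing before $I$. By induction along the list of messages, $Z$ determines every message sent in the intervals of $\mathcal I$.

Now let $k\in K_x$ have $W_k\subseteq J$, and let $y_k$ be the amount that $k$ receives in $W_k\setminus\mathcal I$. These messages and $Z$ determine the $D_x$ free units of the file. Therefore

$$D_x\le s\,G_x(\mathcal I)+y_k.$$

Each message has one receiver, so $\sum_ky_k\le sB(J\setminus\mathcal I)$. Averaging over $k$ gives

$$s_C\ \ge\ \sigma:=\max_{x,\,J,\,\mathcal I:\ n_x(J)\ge1}\ \frac{D_x}{G_x(\mathcal I)+B(J\setminus\mathcal I)/n_x(J)}.\tag{5}$$

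A zero denominator means $\sigma=\infty$. For fixed $x$ and $J$, minimizing the denominator is a shortest path problem on the epochs, so $\sigma$ is easy to compute.

Define the *multiplicity* of $J$ for segment $x$ by

$$M_x(J)=\min_{\mathcal I:\ G_x(\mathcal I)<D_x}\ \frac{B(J\setminus\mathcal I)}{D_x-G_x(\mathcal I)}.\tag{6}$$

Then $\sigma\le1$ exactly when

$$n_x(J)\le M_x(J)\quad\text{for all }x\text{ and }J.\tag{7}$$

For $N$ empty requesters and a single epoch, there are two choices of $\mathcal I$. They give the two terms of equation (1).

### 3.3 Differentiated Service

Condition (7) ignores how the windows overlap inside $J$, and which pieces each peer receives. We now show that this loses at most a factor of $15H$.

A *station* is a pair $v=(i,e)$ with $e$ in the session of $i$. We call $i$ its owner and write $e(v)=e$ and $b_v=b_{i,e}$. For a fixed segment $x$, put $a(v)=0$ if $x\in A_i$, and $a(v)=\alpha_i$ otherwise. Write

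$$u\Rightarrow v\quad\text{if}\quad a(v)\le e(u)\le e(v).\tag{8}$$

In that case the owner of $v$ holds $x$ initially or is online in epoch $e(u)$.

A *relay plan* for $x$ has two parts:

- a sequence of stations $v_1\Rightarrow v_2\Rightarrow\dots\Rightarrow v_h$ with $a(v_1)=0$;
- an assignment of each $k\in K_x$ to a station of the sequence whose epoch lies in $W_k$.

A plan delivers a fragment of $x$ to all of $K_x$ in time. Each station passes the fragment to its assigned requesters and, if necessary, to the owner of the next station. So only one node at a time is responsible for forwarding the fragment.

The *charge* $\ell_\pi(v)$ of station $v$ in plan $\pi$ is the number of its occurrences plus the number of requesters assigned to it. It bounds the number of copies that $v$ uploads.

Repeated stations are unnecessary. All stations between two occurrences of $v$ have epoch $e(v)$, so deleting the second occurrence preserves (8) and increases no charge. We may therefore consider the finite linear program

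$$s_P=\min\Big\{s:\ \sum_{\pi}w_{x,\pi}=F_x\ \ \forall x,\quad \sum_{x,\pi}w_{x,\pi}\,\ell_\pi(v)\le s\,b_v\ \ \forall v,\quad w\ge0\Big\}.\tag{9}$$

Here $x$ ranges over the segments with $K_x\neq\varnothing$, and $\pi$ over their relay plans. Cutting the segments into fragments of sizes $w_{x,\pi}$ shows that $s_R\le s_P$.

**Theorem 1**: Suppose $\sigma<\infty$ and $K_x\ne\varnothing$. There is a probability distribution on relay plans for $x$ under which every station $v$ has expected charge at most $15\sigma b_v/D_x$.

*Proof:* See Appendix A.

Let $w_{x,\pi}$ be $F_x$ times the probability of $\pi$. Summing over $x$ gives $s_P\le15H\sigma$. Together with (5), this proves the following.

**Theorem 2** (*Multiplicity Theorem under churn*): Every system satisfying the assumptions of Section 2.1 has

$$\sigma\ \le\ s_C\ \le\ s_R\ \le\ s_P\ \le\ 15H\sigma.\tag{10}$$

In particular:

- If all deadlines can be met, with or without coding, then (7) holds.
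- If (7) holds, all deadlines can be met by routing after the bandwidths are multiplied by $15H$.

### 3.4 Coding Gain

Let $\gamma(\mathcal A)$ be the supremum of the coding gain over all systems whose peers have initial data in $\mathcal A$. Theorem 2 gives $\gamma(\mathcal A)\le15H$. To prove a lower bound, we show that a P2P system can imitate a broadcast channel.

A *broadcast scenario* is a finite sequence of rounds together with a finite set of listeners. Round $t$ has a size $z_t>0$, a positive integer *level*, and a sender. The sender is either the source (a *source round*) or a visitor whose data form a member of $\mathcal A$ (a *visit*).

Each listener starts empty and has a positive integer level and an interval of rounds. It *hears* the rounds of that interval whose level is at least its own. We require every listener to hear a source round. Let $z$ be the total size of the source rounds.

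**Lemma 1**: Suppose a scenario has the following properties.

a) The senders can choose coded messages of sizes at most $z_t$ from which every listener recovers the file.

b) If round $t$ carries an uncoded part $S_t$ of its sender's data, of any size, and every listener hears the whole file, then the source rounds carry at least $\beta z$ in total.

Then $\gamma(\mathcal A)\ge\beta$.

*Proof:* Let $\Lambda$ be a large integer, and use one epoch per round. The source has bandwidth 1. A source round lasts $z_t$, and a visit lasts $1/\Lambda$. Each visitor is online only in its own round and has budget $z_t$.

Replace a listener of level $\lambda$ by a group of $\Lambda^\lambda$ empty requesters with zero bandwidth. Their session and window are the listener's interval. In each round $t$, add an empty helper that is online only then. Its budget is $z_t$ times the number of requesters whose listener hears $t$. Each sender can pass its message to the helper, which forwards it to these requesters. By a), $s_C\le1$.

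Consider a routing schedule of load $s\le\beta$. Let $S_t$ be the data that the sender of round $t$ gives to the helper from its initial data. Beyond $S_t$, the helper can hold only data uploaded by the source during a visit, of size $O(1/\Lambda)$. The implied constants depend only on the scenario and $\beta$.

A group of level $\lambda$ receives a total of $O(\Lambda^{\lambda-1})$ from the source, the visitors and the helpers of rounds it does not hear. Some member of the group thus receives only $O(1/\Lambda)$ in these ways. Hence the sets $S_t$ heard by its listener cover all but $O(1/\Lambda)$ of the file.

For each listener, add its missing part to a source round that it hears. Before this addition, the source rounds carried at most $sz$. Property b) now gives $\beta z\le sz+O(1/\Lambda)$. Let $\Lambda\to\infty$. ∎

We apply the lemma twice.

1) *Empty peers.* Choose the unit so that $F=2$. Take three source rounds of size 1, with levels $2,1,2$. Two listeners of level 1 have intervals $\{1,2\}$ and $\{2,3\}$. A listener of level 2 has interval $\{1,2,3\}$, so it hears rounds 1 and 3.

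Sending the two halves of the file and their sum modulo 2 satisfies a). Without coding, every bit must occur in at least two rounds. So b) holds with $\beta=4/3$.

2) *An arbitrary family.* Choose the unit so that all $F_x$ are integers, and let $T$ be a common multiple of the $D_x$. For each $x$, partition $\{1,\dots,T\}$ into $T/D_x$ intervals of length $D_x$. Create one listener for each segment and each interval of its partition. Number them $(x_1,R_1),\dots,(x_L,R_L)$ in nondecreasing order of $\min R_g$, and give listener $g$ level $g$. The rounds are as follows.

- For $g=L,L-1,\dots,1$ in turn, there is one visit of level $g$ and size $F$ for each $A\in\mathcal A$ with $x_g\notin A$.
- Then come source rounds $t=1,\dots,T$. Round $t$ has size 1 and level $\max\{g:\min R_g\le t\}$.

The interval of listener $g$ runs from the first visit of level $g$ to source round $\max R_g$. It hears exactly the visits of level $g$ and the source rounds in $R_g$.

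From the visits, listener $g$ can learn every segment except those $y\preceq x_g$. This leaves $D_{x_g}$ unknown units. View the file as $F$ symbols over a large field of characteristic 2. Let the source send the $T$ linear combinations given by a $T\times F$ Cauchy matrix. All square submatrices of this matrix are invertible, so the $D_{x_g}$ combinations in $R_g$ determine the unknown symbols. This proves a).

Without coding, no visit heard by $g$ carries any of $x_g$. So each segment $x$ must be sent in full during each of its $T/D_x$ disjoint intervals. The source rounds then carry at least $\sum_xF_xT/D_x=HT$. This proves b) with $\beta=H$.

**Theorem 3** (*Coding Gain Theorem*): For every family $\mathcal A$ that contains $\varnothing$,

$$\max\{4/3,\ H(\mathcal A)\}\ \le\ \gamma(\mathcal A)\ \le\ 15\,H(\mathcal A).\tag{11}$$

The upper bound holds for each system. The lower bound is a worst-case statement. Its systems give every node a constant bandwidth, but they use helpers and very many requesters that do not upload.

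The assumption of one session cannot be dropped. If empty peers may return once with their data, they can implement the combination network of [19], as follows.

Let $F=h$. In each of $2h$ epochs, the source has budget 1 and a new helper, online only then, has a sufficiently large budget. For every $h$-subset $R$ of these epochs, add a later epoch with one requester and zero source budget. For each $t\in R$, a separate courier is online in epoch $t$ with budget 0, and in the epoch of $R$ with budget 1.

A Cauchy code has load 1. Under routing, the source must send every bit in at least $h+1$ of the first $2h$ epochs. The gain therefore exceeds $h/2$.

### 3.5 Bandwidth Allocation

Relay plans are also close to the best routing schedule when $H$ is large, and the best mixture of them can be found efficiently.

**Theorem 4**: If $s_R<\infty$, a routing schedule of load at most $\min\{2s_R,\ 15Hs_C\}$ can be computed in time polynomial in the numbers of nodes, segments and epochs and in the bit length of the data.

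*Proof:* See Appendix B.

## 4 Numerical results

The table evaluates equation (3) for several families, each including the empty set. By Theorem 3, the worst-case gain lies between the last two columns, up to rounding. For $q$ disjoint equal parts covering a fraction $\varphi<1$ of the file, equation (3) gives $H=1+\varphi/(1-\varphi+\varphi/q)$.

| Possible nonempty initial data | $H$ | $15H$ |
|---|---|---|
| The whole file | 1 | 15 |
| One of 18 disjoint equal parts, $\varphi=0.2$ | 1.25 | 18.7 |
| One of 18 disjoint equal parts, $\varphi=0.5$ | 1.95 | 29.2 |
| One of 18 disjoint equal parts, $\varphi=0.8$ | 4.27 | 64.1 |
| Any prefix of 1000 equal segments | 7.49 | 112.3 |
| Any subset of 1000 equal segments | 1000 | 15000 |

Letting $q\to\infty$ shows that (4) cannot be improved. Hence the worst gain over all families with initial data ratio $\varphi$ is $\Theta(1/(1-\varphi))$. The last two rows show the effect of download order. With $q$ equal segments, the worst-case gain is $\Theta(\log q)$ when peers arrive with prefixes, and $\Theta(q)$ when they arrive with arbitrary subsets.

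## 5 Conclusions

We studied upload-constrained file sharing with arbitrary initial data, individual deadlines and one session per peer, all known in advance. Two conclusions follow.

- Differentiated service reduces to one equal service test for each segment and time interval, at a cost of at most $15H$ in bandwidth. This cost does not grow with the number of service classes.
- The worst-case value of network coding is determined, within a factor of 15, by the diversity of the initial data. Churn among empty peers makes coding useful, but only by a bounded factor.

We have not determined the exact gain for empty peers, which lies in $[4/3,15]$. Our results also leave open what coding gains when future arrivals and departures are unknown.

## Appendix

### A. Proof of Theorem 1

Fix $x$. Choose the unit of data so that all $\sigma b_v$ are integers and $D_x=5m$ for an integer $m$. Replace each station $v$ by $\sigma b_v$ *slots*, which inherit its values of $e$ and $a$. Order the slots by epoch, and within an epoch by nondecreasing $a$, breaking ties arbitrarily.

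Draw an arc $u\to v$ if $u$ precedes $v$ and $a(v)\le e(u)$. A *chain* is a directed path whose first slot has $a=0$. Independence and the rank $r$ refer to disjoint chains, as in Section 2.2.

For a family $\mathcal I$, let $g(\mathcal I)=\sigma G_x(\mathcal I)$. This is the number of slots $v$ that lie in some $I\in\mathcal I$ and have $a(v)<\min I$. By (5), whenever $n_x(J)\ge1$,

$$5m\le g(\mathcal I)+\frac{\text{number of slots in }J\setminus\mathcal I}{n_x(J)}.\tag{12}$$

Taking $J=W_k$ and $\mathcal I=\varnothing$ shows that the window of every $k\in K_x$ contains a slot.

**Lemma 2**: For every set $Q$ of slots, there is a family $\mathcal I$ such that $g(\mathcal I)$ plus the number of slots of $Q$ outside $\mathcal I$ is at most $r(Q)$.

*Proof:* Choose a set $Z$ of $r(Q)$ slots that meets every chain ending in $Q$. Call a slot *live* if it ends a chain that avoids $Z$. Call an epoch live if it contains a live slot. No slot of $Q$ is live.

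We claim that every slot $v\notin Z$ of a live epoch is live. Take a chain that avoids $Z$ and ends in this epoch, and let $u$ be its first slot in the epoch. If $v=u$, we are done. If $u$ precedes $v$, then $u\to v$, because $a(v)\le e(v)=e(u)$. If $v$ precedes $u$, then $a(v)\le a(u)$, and there are two cases.

- If $u$ starts the chain, then $a(v)=0$, and $v$ alone is a chain.
- Otherwise, the predecessor $w$ of $u$ lies in an earlier epoch and $a(v)\le a(u)\le e(w)$. Hence $w\to v$.

This proves the claim.

Let $\mathcal I$ consist of the maximal intervals of epochs that are not live. By the claim, all slots of $Q$ outside $\mathcal I$ belong to $Z$.

Now take a slot $v$ in $I\in\mathcal I$ with $a(v)<\min I$. If $a(v)=0$, then $v$ alone is a chain. Otherwise, epoch $\min I-1$ exists and is live, and its live slots have arcs to $v$. Since $v$ is not live, in both cases $v\in Z$. The two sets counted in the lemma are thus disjoint subsets of $Z$. ∎

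**Lemma 3**: Let $\Gamma$ be a set of consecutive slots, and let $Q\subseteq\Gamma$ have $r(Q)\le4m$. At most $|\Gamma\setminus Q|/m$ requesters of $K_x$ have all the slots of their window in $\Gamma$.

*Proof:* Suppose there are $n\ge1$ such requesters, and let $J$ be the smallest interval containing their windows. A slot in $J$ lies in one of these windows or between two of them. Since each window contains a slot and $\Gamma$ is consecutive, all slots in $J$ belong to $\Gamma$.

Take $\mathcal I$ from Lemma 2, and let $q$ count the slots of $Q$ outside $\mathcal I$. Since $n_x(J)\ge n$, inequality (12) gives

$$5m\le g(\mathcal I)+\frac{q+|\Gamma\setminus Q|}{n}\le4m+\frac{|\Gamma\setminus Q|}{n}.$$

Hence $n\le|\Gamma\setminus Q|/m$. ∎

**Lemma 4**: Give the slots nonnegative prices $p(v)$ with sum $P$. There is a chain $\pi$ that meets the window of every $k\in K_x$ and satisfies

$$\sum_{v\in\pi}p(v)+\sum_{k\in K_x}\ \min_{v\in\pi,\ e(v)\in W_k}p(v)\ \le\ \frac{3P}{m}.\tag{13}$$

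*Proof:* We color some slots with $m$ colors, show that each color serves all requesters cheaply, and then join the slots of each color into a chain.

1) *Coloring.* We maintain a partition of all slots into *blocks* of consecutive slots. Initially there is one block and nothing is colored. Reveal the slots one at a time, in nondecreasing order of price. After each revelation, repeat the following step as long as the revealed slots of some block have rank at least $2m$.

- Choose an independent set of $2m$ revealed slots in that block, containing all its colored slots.
- Split the block into two blocks, each containing $m$ chosen slots.
- In each new block, give the missing colors to the uncolored chosen slots, one color each.

After the first split, each block contains exactly one slot of each color, and these $m$ slots are revealed and independent. The matroid extension property therefore makes the next choice possible, and the step preserves this invariant. The repetition ends because each step increases the number of blocks. Colors are never changed.

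2) *Serving the requesters.* Fix a color and a number $\theta\ge0$. Consider the moment when exactly the slots of price at most $\theta$ have been revealed and all splits have been made. The revealed slots of each block have rank less than $2m$.

The slots of our color divide the remaining slots into *gaps* of consecutive slots. A gap meets at most two blocks, because either there is only one block or every block contains our color. By subadditivity, the revealed slots of a gap have rank less than $4m$.

If a window has no slot of our color at this moment, all its slots lie in one gap. Apply Lemma 3 to each gap, with $Q$ its revealed slots. The gaps are disjoint, so the number of requesters in $K_x$ with such a window is at most

$$\frac1m\,\big|\{v:p(v)>\theta\}\big|.\tag{14}$$

For $\theta=\max p$, this shows that each of their windows eventually contains our color. Let $\theta_k$ be the least price of a slot of our color in $W_k$ at the end. If $\theta_k>\theta$, then $W_k$ had no slot of our color at the moment considered above. Integrating (14) gives

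$$\sum_{k\in K_x}\theta_k=\int_0^\infty\big|\{k:\theta_k>\theta\}\big|\,d\theta\le\frac Pm.\tag{15}$$

This holds for every color.

3) *Joining the slots.* Let $Y_1,\dots,Y_t$ be the final blocks in order, and let $v_j^\kappa$ be the slot of color $\kappa$ in $Y_j$. For each $j$, independence gives $m$ disjoint chains $\pi_j^\kappa$ ending at the slots $v_j^\kappa$.

Build $\pi^\kappa$ by starting with $\pi_1^\kappa$. For $j=2,\dots,t$, append the slots of $\pi_j^\kappa$ that come after $v_{j-1}^\kappa$.

To see that this is a chain, let $w$ be the first slot appended at step $j$. If $w$ starts $\pi_j^\kappa$, then $a(w)=0$. Otherwise, its predecessor $w'$ on $\pi_j^\kappa$ does not come after $v_{j-1}^\kappa$, so

$$a(w)\le e(w')\le e(v_{j-1}^\kappa).$$

In both cases $v_{j-1}^\kappa\to w$.

The initial parts $\pi_1^\kappa$ lie in $Y_1$, and the parts appended at step $j$ lie in $Y_{j-1}\cup Y_j$. For a fixed $j$, the parts of different colors are disjoint. Hence every slot lies on at most two of the $m$ chains $\pi^\kappa$, and one of these chains has price at most $2P/m$. It contains all slots of its color, so (15) gives (13). ∎

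To finish, consider the finite game in which one player chooses a chain with an assignment of the requesters, and the other chooses a slot. Each requester must be assigned to a slot of the chain in its window. The payoff is 0 if the chosen slot is off the chain. Otherwise it is 1 plus the number of requesters assigned to that slot.

By Lemma 4 with $P=1$ and the minimax theorem, some distribution on the first player's choices has expected payoff at most $3/m=15/D_x$ at every slot. Replacing slots by their stations turns each choice into a relay plan. Station $v$ has $\sigma b_v$ slots, so its expected charge is at most $15\sigma b_v/D_x$. ∎

### B. Proof of Theorem 4

By (10), $s_P\le15Hs_C$. It remains to prove $s_P\le2s_R$ and to solve (9).

1) *The factor 2.* Take a routing schedule. Cut the segments into fragments so that every message consists of whole fragments. Fix a fragment of a segment $x$ with $K_x\ne\varnothing$. List the stations $v_1,\dots,v_h$ that upload it, in order of their first upload.

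Clearly $a(v_1)=0$, and the epochs are nondecreasing. If $a(v_{j+1})>0$, its owner received the fragment from some $v_l$ with $l\le j$. Hence $a(v_{j+1})\le e(v_l)\le e(v_j)$. So $v_j\Rightarrow v_{j+1}$ for every $j$.

Assign each requester in $K_x$ to a station from which it received the fragment in time. This gives a relay plan. A station that uploaded $c\ge1$ copies has charge at most $1+c\le2c$. Therefore $s_P\le2s_R$.

2) *Solving the program.* Separation for the dual of (9) amounts to finding, for each $x$ and given prices $p\ge0$, a plan that minimizes $\sum_vp(v)\ell_\pi(v)$. We do this by dynamic programming.

Add two artificial stations $\bot$ and $\top$, with epochs $0$ and $E+1$ and with $a(\top)=0$. For a real station $v$, we have $\bot\Rightarrow v$ exactly when $a(v)=0$, and $v\Rightarrow\top$ always.

For $e(u)\le e(v)$, let $K(u,v)$ be the set of requesters in $K_x$ whose windows lie strictly between $e(u)$ and $e(v)$. A *partial plan* is a sequence $u\Rightarrow\dots\Rightarrow v$ with an assignment of each member of $K(u,v)$ to an interior station in its window. Its cost counts the charges of interior stations only.

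Put $f_0(u,v)=0$ if $u\Rightarrow v$ and $K(u,v)=\varnothing$, and $f_0(u,v)=\infty$ otherwise. Let $f_{h+1}(u,v)$ be the smaller of $f_h(u,v)$ and

$$\min_{w}\Big\{f_h(u,w)+f_h(w,v)+p(w)\big(1+|\{k\in K(u,v):e(w)\in W_k\}|\big)\Big\},\tag{16}$$

where $w$ ranges over the real stations with $e(u)\le e(w)\le e(v)$.

Every finite entry yields a partial plan of at most that cost, by concatenation. Deleting repeated interior stations as they arise keeps the stored plans short.

Conversely, every partial plan with at most $h$ interior stations costs at least $f_h(u,v)$. This is clear if there is no interior station. Otherwise, split the plan at a cheapest interior station $w$. Each requester whose window contains $e(w)$ pays at least $p(w)$. Every other requester belongs to $K(u,w)$ or $K(w,v)$ and is served on that side of $w$. The claim follows by induction on $h$.

If there are $n$ real stations, the entry $f_n(\bot,\top)$ therefore gives a cheapest relay plan in polynomial time. By the fact recalled in Section 2.2, program (9) can be solved in polynomial time, and its solution is the required schedule. ∎
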